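\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\ensuremath{\zeta}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\NP}{\ensuremath{\mathcal{NP}}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\title{Graph Clustering with Surprise: Tight Bounds beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Fleck, Kappes and Wagner proved that a graph clustering with optimal \emph{surprise} is \NP-hard to find in general, but computable in polynomial time on trees.
We determine how far the latter result extends along treewidth.
Given a graph of maximum degree $\Delta$ and a tree decomposition of width $w$, an optimal clustering can be found in time $2^{O(w)}(\Delta w^{3/2})^w n^{O(1)}$.
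Under the Primal Pathwidth Strong Exponential Time Hypothesis, neither the exponent of $\Delta$ nor the exponent $3/2$ can be lowered.
For subcubic graphs with a given path decomposition, lowering $3/2$ is even equivalent to refuting this hypothesis.
We also prove \NP-hardness on planar subcubic graphs.
Hence, unless $\mathcal{P}=\NP$, a class closed under topological minors admits a polynomial time algorithm if and only if it has bounded treewidth.
\end{abstract}

\section{Introduction}
The aim of \emph{graph clustering} is to divide a network into groups that contain many of its edges.
The measure \emph{surprise} rates such a division by the probability that a random graph of the same size has at least as many edges inside the groups~\cite{amm05,am11}.
It is an alternative to \emph{modularity} that tends to resolve much smaller clusters, an effect analyzed by Traag, Aldecoa and Delvenne~\cite{tad15}.

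The study of its complexity was begun by Fleck, Kappes and Wagner~\cite{fkw13}.
Their \NP-hardness proof uses large cliques, and their $O(n^5)$ algorithm is restricted to trees.
We are not aware of results on the sparse graphs in between.
More is known for modularity: Meeks and Skerman~\cite{ms20} give an $n^{O(w)}$ algorithm for treewidth $w$ and prove W[1]-hardness for this parameter.
The related problem of partitioning a graph into connected parts of equal size behaves in the same way, see~\cite{bkps24}.

Lower bounds for algorithms on tree decompositions were long derived from the Exponential Time Hypothesis and its strong form SETH~\cite{lms18a,lms18b}.
Running times of the form $w^{\Theta(w)}$ are usually determined only up to the constant in the exponent.
A recent exception is the SETH-based bound of $w^{(1-\eps)w}$ for disjoint paths by Byun and Matsubayashi~\cite{bm26}.
SETH has since been reported to be false, whereas the weaker \emph{Primal Pathwidth SETH (pw-SETH)} of Lampis~\cite{l25} remains open; see the discussion in~\cite{pweth}.
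We use only the latter.

In this work, we show that an optimal clustering with respect to surprise can be computed in time
$$2^{O(w)}\cdot\bigl(\Delta\, w^{3/2}\bigr)^{w}\cdot n^{O(1)}$$
from a tree decomposition of width $w$, where $\Delta$ is the maximum degree, and that both exponents are optimal under pw-SETH.
Our main result concerns the exponent $3/2$: on subcubic graphs with a given path decomposition, time $w^{(3/2-\eps)w}n^{O(1)}$ is achievable for some $\eps>0$ \emph{if and only if} pw-SETH fails (Theorem~\ref{thm:equiv}).
The same construction gives \NP-hardness on planar subcubic graphs.
Assuming $\mathcal{P}\neq\NP$, bounded treewidth is therefore the exact limit of polynomial time solvability among classes closed under topological minors.

The exponent $3/2$ comes from the hypergeometric distribution.
In a graph of bounded degree, an optimal clustering accepts at most $O(w\log^2 n)$ additional vertex pairs inside clusters in exchange for one additional edge.
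A cluster that crosses a bag of the decomposition in a single vertex thus has only $O(\sqrt w\log n)$ vertices on one of the two sides, and $(\sqrt w\ln n)^w\le w^{3w/2}n$.
Our lower bound shows that almost all of this information can be put to use.

\vspace{2ex}
\noindent
\textbf{Notation.}
We follow~\cite{fkw13}.
The input is a simple unweighted graph $G=(V,E)$, not necessarily connected, with $n$ vertices, $m$ edges and $p:=\binom n2$ vertex pairs.
We assume $0<m<p$, as all clusterings have the same value otherwise.
For a clustering $\C$, i.e., a partition of $V$, we write $i_p(\C)$ and $i_e(\C)$ for the numbers of \emph{intracluster} pairs and edges, and $i_e(C)$ for the number of edges within a cluster $C$.
All other edges are \emph{cut}.
A graph is \emph{subcubic} if $\Delta\le 3$.
For tree and path decompositions, see~\cite{book}.
Whenever a running time depends on $w$, a decomposition of width at most $w\le n$ is part of the input.

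\section{Definition and Basic Properties}\label{sec:basic}
Let $R$ be a uniformly random $m$-element subset of $\{1,\dots,p\}$.
The probabilities that $R$ contains exactly $x$ and at least $x$ of the numbers $1,\dots,a$ are
$$P(a,x):=\frac{\binom ax\binom{p-a}{m-x}}{\binom pm}\qquad\text{and}\qquad S(a,x):=\sum_{i=x}^m P(a,i).$$
The surprise of $\C$ is $S(\C):=S(i_p(\C),i_e(\C))$, and $\C$ is \emph{optimal} if it minimizes this value.
\begin{problem}[\textsc{Surprise Minimization (SM)}]
Given a graph $G$, find an optimal clustering of $G$.
\end{problem}
The problem \textsc{Surprise Decision (SD)} asks whether the optimum is at most a given rational number; it belongs to \NP.
In an optimal clustering $\C$, all clusters are connected and $i_e(\C)>0$~\cite[Proposition~2]{fkw13}.
Comparing with the clustering whose only non-trivial cluster is an edge gives $S(\C)\le m/p<1$.

\vspace{2ex}
\noindent
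\textbf{Basic Estimates.}
The function $S$ is non-decreasing in $a$ and non-increasing in $x$.
If $P(a,x)>0$ and, in the second line, $a<p$, then
\begin{align}
\rho(a,x):=\frac{P(a,x+1)}{P(a,x)}&=\frac{(a-x)(m-x)}{(x+1)(p-a-m+x+1)},\label{eq:edge}\\
\frac{P(a+1,x)}{P(a,x)}&=\frac{a+1}{a+1-x}\cdot\Bigl(1-\frac{m-x}{p-a}\Bigr).\label{eq:pair}
\end{align}

\begin{lemma}\label{lem:basic}
Let $a\le p$ and $1\le x\le\min\{a,m\}$. Then:
\begin{enumerate}
\item[(i)] $S(a,x)\ge\bigl(a/(\eu p)\bigr)^x$.
\item[(ii)] $S(a,x-1)\le n^4S(a,x)$.
\item[(iii)] $S(a-1,x)=S(a,x)-\frac xaP(a,x)$.
\item[(iv)] If $m\le a\le a'\le p$, then $S(a,m)\le(a/a')^mS(a',m)$. In particular, $S(a,m)\le(a/p)^m$.
\item[(v)] If $P(a,x)>0$ and $\rho(a,x)<1$, then $P(a,x)\le S(a,x)\le\frac{P(a,x)}{1-\rho(a,x)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Draw the elements of $R$ one by one. The first $x$ of them are all at most $a$ with probability $\binom ax/\binom px\ge(a/x)^x/(\eu p/x)^x$.

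(ii): By~\eqref{eq:edge}, $P(a,x-1)\le mp\,P(a,x)$, and $1+mp\le n^4$.

(iii): The difference $S(a,x)-S(a-1,x)$ is the probability that $R$ contains exactly $x$ of the numbers $1,\dots,a$, one of which is $a$.

(iv): We have $S(a,m)=\binom am/\binom pm$, and $(a-i)/(a'-i)\le a/a'$ for $0\le i<m$.

(v): As $\rho$ decreases with $x$, the sum is dominated by a geometric series. \qed
\end{proof}

\vspace{1ex}
\noindent
\textbf{Trading Edges for Pairs.}
We now bound the number of intracluster pairs that an optimal clustering can afford per edge.

\begin{lemma}\label{lem:exchange}
Let an optimal clustering have $a$ intracluster pairs and $x$ intracluster edges, and let $\theta:=1+4\ln n$.
If another clustering has $a-d$ intracluster pairs and $x-j$ intracluster edges with $j\ge1$, then $d\le3\theta j\cdot a/x$.
\end{lemma}
\begin{proof}
\emph{Claim: Let $1\le y<\min\{b,m\}$ and $S(b,y+1)<1$. If $d_0>\theta b/y$ and $b-d_0\ge y$, then $S(b-d_0,y)<S(b,y+1)$.}

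\emph{Proof of Claim:}
The support of $P(b,\cdot)$ is an interval ending at $\min\{b,m\}$, so $\eta:=P(b,y)/S(b,y)$ is positive.
We have $S(b,y+1)=(1-\eta)S(b,y)$.
By Lemma~\ref{lem:basic}(ii), $z:=-\ln(1-\eta)$ is at most $4\ln n$, and $1+z\le\eu^z$ gives $z\le(1-\eu^{-z})(1+z)\le\eta\theta$.
Hence, $S(b,y+1)\ge\eu^{-\eta\theta}S(b,y)$.

The ratio~\eqref{eq:edge} is non-decreasing in its first argument.
Thus, $P(b',y)/S(b',y)\ge\eta$ for $y\le b'\le b$.
Applying Lemma~\ref{lem:basic}(iii) $d_0$ times yields
$$S(b-d_0,y)\le(1-\eta y/b)^{d_0}S(b,y)<\eu^{-\eta\theta}S(b,y),$$
which proves the claim.

Let $d_0:=\lfloor2\theta a/x\rfloor+1\le3\theta a/x$ and assume that $d\ge jd_0$.
As $d\le a$, we have $j<x/2$.
Apply the claim successively to $b=a-id_0$ and $y=x-i-1$ for $i=0,\dots,j-1$.
This is possible because $y\ge x/2$ and
$$b-d_0\ge(a-d)+(j-i-1)\ge(x-j)+(j-i-1)=y.$$
We obtain $S(a-d,x-j)\le S(a-jd_0,x-j)<S(a,x)$, a contradiction. \qed
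\end{proof}

To bound $a/x$, we compare with a clustering obtained from separators, as McDiarmid and Skerman do for modularity~\cite{mcs18}.

\begin{lemma}\label{lem:density}
Let $G$ have treewidth at most $w$ and let $\ell:=\lceil8\Delta(w+1)\log_2n\rceil$.
Then every optimal clustering $\C$ satisfies $i_p(\C)\le8\ell\cdot i_e(\C)$.
\end{lemma}
\begin{proof}
Write $a=i_p(\C)$ and $x=i_e(\C)$.
As clusters are connected, $a/x\le n/2$.
If $m>p/2$, then $\Delta\ge n/2$ and we are done.
So let $m\le p/2$ and $A:=\min\{p,4m\ell\}$.
We first show that
\begin{equation}\label{eq:half}
S(\C)\le S(A,m)/2.
\end{equation}
For $A=p$, this follows from $S(\C)\le m/p$.
Otherwise, root a tree decomposition of the at most $2m$ non-isolated vertices.
While more than $\ell$ vertices remain, pick a lowest node whose subtree contains more than $\ell$ of them, mark the vertices in its bag, and delete all vertices occurring in the subtree.
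This marks at most $2m(w+1)/\ell$ vertices, and the unmarked vertices induce components of size at most $\ell$.
Take these components as clusters and all other vertices as singletons.
This clustering has at most $m\ell$ intracluster pairs and cuts $k\le m/(4\log_2n)$ edges.
Lemma~\ref{lem:basic}(ii) and~(iv) give
$$S(\C)\le n^{4k}S(m\ell,m)\le2^m4^{-m}S(A,m),$$
and~\eqref{eq:half} follows.

Conditioned on $R\subseteq\{1,\dots,A\}$, the $x$-th smallest element of $R$ has expectation $x(A+1)/(m+1)\le4x\ell$.
If $a>8\ell x$, Markov's inequality shows that this element is at most $a$ with conditional probability greater than $1/2$.
Then $S(a,x)>S(A,m)/2$, contradicting~\eqref{eq:half}. \qed
\end{proof}

\begin{proposition}\label{prop:split}
Let $\Gamma:=24\theta\ell\in O(\Delta w\log^2n)$.
If a cluster of an optimal clustering is divided into two sets $C_1,C_2$ with $j$ edges between them, then $|C_1|\cdot|C_2|\le\Gamma j$.
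\end{proposition}
\begin{proof}
If $j=0$, one of the sets is empty.
Otherwise, apply Lemma~\ref{lem:exchange} to the clustering obtained by splitting the cluster, and use Lemma~\ref{lem:density}. \qed
\end{proof}

\section{Complexity}\label{sec:complexity}
In the \emph{primal graph} of a 3-CNF formula $\varphi$, two variables are adjacent if they occur in a common clause.
Given a path decomposition of this graph with bags of size at most $t$, satisfiability can be decided in time $2^t|\varphi|^{O(1)}$.
The pw-SETH states that time $(2-\eps)^t|\varphi|^{O(1)}$ is impossible for every $\eps>0$~\cite{l25}.

All our reductions pass through the following problem, a relative of the all-or-nothing flows of Bodlaender, Cornelissen and van der Wegen~\cite{bcw22}.
\begin{problem}[\textsc{List Circulation (LC)}]
Given a loopless directed multigraph $D$, an integer $B\ge1$ and a non-empty list $\Li(e)\subseteq\{0,\dots,B\}$ for each arc $e$, decide whether there are values $f(e)\in\Li(e)$ such that inflow equals outflow at every node.
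\end{problem}

We store the variables of $\varphi$ as flow values on parallel wires and test each clause by a cycle that crosses all wires.
The layout is in the style of~\cite{lms18a}.

\begin{lemma}\label{lem:lc}
Let $\varphi$ be given with a path decomposition with bags of size at most $t$, and let $q,g,b$ be positive integers with $qgb\ge t$.
In time $2^b(|\varphi|qg)^{O(1)}$, one can construct an equivalent instance of \textsc{LC} with $B=3g2^b$ and $O(|\varphi|qg)$ nodes and arcs such that:
\begin{enumerate}
\item[(i)] All nodes have degree $2$ or $3$, and $D$ comes with a path decomposition of width $q(g+1)+O(1)$.
\item[(ii)] If the decomposition of $\varphi$ has a single bag, then $D$ is planar.
\item[(iii)] If $q=1$, then identifying some nodes yields an equivalent instance with a path decomposition of width at most $g+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that each clause has three literals, not necessarily distinct, numbered $0,1,2$.
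Assign one of $t$ bits to each variable such that variables in a common bag get different bits.
Walking along the decomposition, we obtain a sequence of $O(|\varphi|)$ operations.
A \emph{reset} gives an arbitrary value to a bit that is handed to a new variable, and a \emph{test} evaluates a clause on the current bits.
The formula is satisfiable if and only if the initial values and the resets can be chosen such that all tests succeed.

The graph $D$ consists of $q$ \emph{bundles}.
Each has one \emph{return wire}, a path directed from right to left, followed by $g$ \emph{data wires} directed from left to right.
Unless stated otherwise, an arc of a data wire has the list $\{3y\mid0\le y<2^b\}$, and an arc of a return wire has the list $\{3y\mid0\le y<g2^b\}$.
We identify the $t$ bits with distinct binary digits of the numbers $y$ on the $qg$ data wires.
In each bundle, a directed path leads from the left end of the return wire through the left ends of the data wires, in order.
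The right ends are linked in the opposite direction.
These arcs get the list of the return wire.
The operations are now inserted from left to right, each on new nodes.

\emph{Reset of digit $j$ of a data wire.}
Insert consecutive nodes $u,u'$ into this wire and nodes $z,z'$ into the return wire of its bundle, both pairs from left to right.
Add arcs $(u,z)$ and $(z',u')$ with list $\{0,3\cdot2^j\}$, and restrict $\Li(u,u')$ to the values $3y$ for which digit $j$ of $y$ is $0$.

\emph{Test of a clause.}
Insert a new arc, the \emph{gate}, into each of the $q(g+1)$ wires.
Link the head of each gate to the tail of the gate on the cyclically next wire by a \emph{control arc} with list $\{0,1,2\}$.
The list of a gate consists of the values $3y+c$ with $3y$ in the list of its wire and $c\in\{0,1,2\}$, except those for which literal $c$ refers to a digit of this wire and is false under $y$.

Consider a solution.
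At a reset, conservation at $u$ and $u'$ shows that only digit $j$ can change.
At a gate, conservation reads $3y+c=3y'+c'$, so the wire and the control arcs both keep their values.
Hence, all gates of a test see the same $c$, and literal $c$ is true.
Conversely, a successful run of the operations gives a solution in which each return wire carries the sum of the data wires of its bundle.

(i): The degrees are immediate.
Visit the operations from left to right, and the nodes of an operation wire by wire.
It suffices to keep in the bag the last visited node of each wire and $O(1)$ nodes of the current operation, in a test those of the first, the previous and the current gate.

(ii): There are no resets.
Draw the wires on a cylinder, parallel to its axis, and each test as a directed circle around it.
At a crossing, the two incoming arcs are adjacent in the cyclic order, so the crossing can be pulled apart into a gate.

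(iii): Identify all nodes of the return wire and all ends of wires into one node $z$, and delete loops.
Solutions remain solutions.
In the other direction, the argument above needs conservation only at the inner nodes of data wires.
Visit these nodes in the same order as before.
Each bag consists of $z$, the last visited node of each data wire, and the next node. \qed
\end{proof}

\vspace{1ex}
\noindent
\textbf{Subcubic Graphs.}
An \emph{$s$-tiling} of a graph is a partition into connected sets of exactly $s$ vertices.
The complexity of such partitions was studied by Dyer and Frieze~\cite{df85}.
We represent a flow value by the position at which a tiling cuts a long path.

A \emph{comb} of size $c$ with \emph{breakpoints} $0<c_1<\dots<c_i<c$ consists of disjoint paths with $c_1,c_2-c_1,\dots,c-c_i$ vertices, the \emph{teeth}.
Their first vertices are linked in this order to a path, the \emph{spine}.
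Thus, deleting the $j$-th spine edge leaves $c_j$ vertices on the first side.
Combs have pathwidth at most $2$.

\begin{lemma}\label{lem:tiling}
Let all nodes of an \textsc{LC} instance have degree $2$ or $3$, and let $s\ge3B+4$.
One can construct a subcubic graph $H$ of girth greater than $s^2$ with $s|V(D)|+s^3|E(D)|$ vertices that has an $s$-tiling if and only if the instance is solvable.
The construction preserves planarity and increases the width of a path decomposition by at most $3$.
\end{lemma}
\begin{proof}
For each node $v$, choose integers $c(v,e)\ge B+1$, one for each incident arc $e$, that sum to $s-1$.
As there are at least two of them, $0<c(v,e)\pm l<s$ for $0\le l\le B$.
Replace each arc $e=(u,v)$ by a comb of size $c(u,e)+c(v,e)+s^3$ with the breakpoints
$$c(u,e)-l+is\qquad(l\in\Li(e),\ 0\le i\le s^2),$$
and link the first spine vertex to $u$ and the last one to $v$.
Degrees, size, girth and planarity are as claimed.
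For the decomposition, repeat a bag containing $u$ and $v$, adding the bags of the comb one at a time.

Suppose we choose $f(e)\in\Li(e)$ for every arc and delete the spine edges at all breakpoints $c(u,e)-f(e)+is$.
The components inside the combs have $s$ vertices, and the component of a node $v$ has $s+\mathrm{inflow}(v)-\mathrm{outflow}(v)$ vertices.
It remains to show that every $s$-tiling arises in this way.

A tooth has at most $s$ vertices, so none of its edges is cut.
Hence, some spine edge is cut in each comb.
The portion between two consecutive cut spine edges is a tile.
All cut breakpoints are therefore congruent modulo $s$ to $c(u,e)-l$ for one $l\in\Li(e)$.
The portions before the first and after the last cut each lie within one tile.
Their sizes are thus exactly $c(u,e)-l$ and $c(v,e)+l$.
As these numbers are less than $s$, the two portions belong to the tiles of $u$ and $v$. \qed
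\end{proof}

Tilings can be recognized from $i_p$ and $i_e$ alone.
For $H$ as above with $n_H$ vertices, let $a_H:=n_H(s-1)/2$ and $x_H:=n_H-n_H/s$.

\begin{lemma}\label{lem:linear}
For every clustering $\xi$ of $H$, the integer
$$\Phi(\xi):=2\bigl(i_p(\xi)-a_H\bigr)-s^2\bigl(i_e(\xi)-x_H\bigr)$$
is non-negative.
It is zero if and only if $\xi$ is an $s$-tiling, and then $i_p(\xi)=a_H$ and $i_e(\xi)=x_H$.
\end{lemma}
\begin{proof}
$\Phi(\xi)$ is the sum of $|C|^2-2s|C|+s^2(|C|-i_e(C))$ over all clusters $C$.
If $C$ induces a forest, this term is at least $(|C|-s)^2$, with equality exactly for trees.
Otherwise, $|C|>s^2$ and $i_e(C)\le3|C|/2$, so the term is at least $|C|(s^2/2-2s)>0$. \qed
\end{proof}

It remains to make surprise behave like $\Phi$, i.e., to make one edge worth $s^2/2$ pairs.
This rate is a global property of the graph, and we set it by adding many copies of a wall with $h^2$ vertices.
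Each wall becomes a cluster, and an edge is then worth $\Theta(h^2\log n)$ pairs.
For $\log n$ slightly above $h$, this gives $s\approx h^{3/2}$, although the walls have pathwidth at most $h$.
The number of copies fixes the rate to the required precision.
The calculation is carried out in App.~\ref{app:pad}.

\begin{lemma}\label{lem:pad}
Let $h$ exceed a suitable absolute constant, $s:=2h\lceil\sqrt h\ln h\rceil$ and $\lambda:=s^2/h^2$.
Let $H$ be a graph from Lemma~\ref{lem:tiling} for this $s$, with $n_H\le\eu^{\lambda/5}$.
In time $\eu^{O(\lambda)}$, one can construct a rational number $S_0$ and a graph $G$, the disjoint union of $H$ and planar subcubic graphs with path decompositions of width at most $h+1$, such that $G$ has a clustering with surprise at most $S_0$ if and only if $H$ has an $s$-tiling.
In this case, every optimal clustering of $G$ induces an $s$-tiling of $H$.
\end{lemma}

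\begin{theorem}\label{thm:subcubic}
Assuming pw-SETH, there is no $\eps>0$ such that \textsc{SM} can be solved in time $w^{(3/2-\eps)w}n^{O(1)}$ on subcubic graphs with a given path decomposition of width $w$.
\end{theorem}
\begin{proof}
Assume there is such an algorithm with $\eps<1$, and fix a small constant $\delta>0$.
Let $\varphi$ be given with bags of size at most $t$.
If $|\varphi|\ge\eu^{\delta t/10}$ or $t$ is below a suitable constant, the $2^t|\varphi|^{O(1)}$ algorithm is polynomial.
Otherwise, let $h:=\lceil\delta t/\ln^2t\rceil$, so that
$$\lambda=(4+o(1))\delta t\qquad\text{and}\qquad s=t^{3/2-o(1)}.$$
Let $g:=\lceil\ln t\rceil$, let $b$ be the largest integer with $9g2^b+4\le s$, and let $q:=\lceil t/(gb)\rceil$.
Then $b=(3/2-o(1))\log_2t$.

Lemmas~\ref{lem:lc} and~\ref{lem:tiling} yield a graph $H$ with $n_H\le|\varphi|\,t^{O(1)}\le\eu^{\lambda/5}$.
Lemma~\ref{lem:pad} turns it into a subcubic graph $G$ with $\eu^{O(\delta t)}$ vertices and a path decomposition of width at most
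$$w=\max\{q(g+1)+O(1),\,h+1\}=\Bigl(\frac23+o(1)\Bigr)\frac t{\log_2t}.$$
We compute an optimal clustering of $G$ and check whether it induces an $s$-tiling of $H$.
As $w\log_2w=(2/3+o(1))t$, this decides $\varphi$ in time $2^{(1-2\eps/3+O(\delta)+o(1))t}$.
The constant in $O(\delta)$ depends only on the assumed algorithm, so a small $\delta$ refutes pw-SETH. \qed
\end{proof}

\begin{theorem}\label{thm:planar}
\textsc{SD} is \NP-complete on planar subcubic graphs.
\end{theorem}
\begin{proof}
Put all $t$ variables of a 3-CNF formula $\varphi$ into one bag and apply Lemma~\ref{lem:lc} with $q=t$ and $g=b=1$.
The instance is planar and has $B=6$.
For every $s\ge22$, Lemma~\ref{lem:tiling} yields a planar graph with $n_H\in O(|\varphi|^2s^3)$.
As $\ln s\in o(\lambda)$ and $\lambda=(4+o(1))h\ln^2h$, there is a choice of $h$ that satisfies the assumptions of Lemma~\ref{lem:pad} and has $\lambda\in O(\log|\varphi|)$.
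For this choice, the reduction is polynomial. \qed
\end{proof}

\vspace{1ex}
\noindent
\textbf{Unbounded Degree.}
With vertices of high degree, flow values up to $B$ can be represented in a graph whose size is almost linear in $B$.
Each node of $D$ becomes the center of a large star, and conservation corresponds to all clusters having the same size.
Enforcing equal sizes by convexity is familiar from hardness proofs for modularity~\cite{b06,ms20}.
The construction and its analysis for surprise are given in App.~\ref{app:hub}.

\begin{lemma}\label{lem:hub}
Given an \textsc{LC} instance with $\nu$ nodes and $\alpha\ge1$ arcs, one can construct in time $B(\nu\alpha\log_2 2B)^{O(1)}$ a graph $G$ and integers $a_0,x_0$ such that the following are equivalent:
\begin{enumerate}
\item[(a)] The instance is solvable.
\item[(b)] $G$ has a clustering with surprise at most $S(a_0,x_0)$.
\item[(c)] Every optimal clustering of $G$ has $i_p=a_0$ and $i_e=x_0$.
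\end{enumerate}
A tree decomposition of $D$ of width $w$ extends to one of $G$ of width at most $\max\{w,3\}$.
\end{lemma}

\begin{theorem}\label{thm:general}
Assuming pw-SETH, there are no $w\ge3$ and $\eps>0$ such that \textsc{SM} can be solved in time $O(n^{w-1-\eps})$ on graphs of treewidth at most $w$.
Moreover, \textsc{SD} is W[1]-hard when parameterized by treewidth.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lc}(iii) with $g=w-1$ and $b=\lceil t/g\rceil$, and then Lemma~\ref{lem:hub}.
Both the size of $G$ and the time to construct it are at most $2^{t/g}|\varphi|^{O(1)}$, where $g\ge2$.
For $\eps<1$, the assumed algorithm and condition~(c) decide $\varphi$ in time $2^{(1-\eps/g)t}|\varphi|^{O(1)}$.

Bin packing with sizes in unary is W[1]-hard when parameterized by the number $k$ of bins~\cite{jkms13}.
To express it as \textsc{LC}, take a node $z$ and a node for each item and each bin.
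An item of size $y$ has an arc from $z$ with list $\{y\}$ and arcs to all bins with list $\{0,y\}$.
Each bin has an arc to $z$ that allows all values up to the capacity.
This graph has treewidth at most $k+1$, and Lemma~\ref{lem:hub} applies. \qed
\end{proof}

\section{Exact Solutions}\label{sec:exact}
We now match the bounds of Sect.~\ref{sec:complexity}.
The dynamic programs in~\cite{fkw13,ms20,bkps24} record how much of each unfinished cluster has already been processed.
By Proposition~\ref{prop:split}, either this amount or the amount still to come is small.
We record only the smaller one, and we count the pairs of a cluster at the moment we switch from the first to the second.

\vspace{2ex}
\noindent
\textbf{Dynamic Program.}
We use a nice tree decomposition with empty bags at the root and the leaves~\cite{book}.
For a node $\tau$, let $X_\tau$ be its bag, $V_\tau$ the union of the bags in its subtree, and $U_\tau:=V_\tau\setminus X_\tau$.
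Let $K:=\lceil\sqrt{\Gamma\Delta}\,\rceil\in O(\Delta\sqrt w\log n)$.

An \emph{entry} at $\tau$ consists of a partition $\Y$ of $X_\tau$, counters $0\le a\le p$ and $0\le x\le m$, and a \emph{label} for each part $Y\in\Y$.
A label has the form $\dn u$ or $\up o$, with an integer $u$ or $o$ between $0$ and $3K|Y|$.
The label $\up o$ announces that the cluster will get exactly $o$ further vertices.
Formally, the entry \emph{describes} a clustering of $G[V_\tau]$ that induces $\Y$ on $X_\tau$ if
\begin{itemize}
\item each cluster labeled $\dn u$ has exactly $u$ vertices in $U_\tau$,
\item $x$ is the number of intracluster edges with an endpoint in $U_\tau$, and
\item $a$ is the sum of $\binom{|C|}2$ over the clusters $C$ disjoint from $X_\tau$, plus the sum of $\binom{|C|+o}2$ over the clusters $C$ labeled $\up o$.
\end{itemize}
The table of a leaf contains the empty entry with $a=x=0$.
The other tables are generated by the following rules.
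Results outside the stated ranges are discarded, and every table is closed under the first rule.
\begin{itemize}
\item \emph{Switch:} Replace the label $\dn u$ of a part $Y$ by any label $\up o$, and add $\binom{u+|Y|+o}2$ to $a$.
\item \emph{Introduce $v$:} Either create the part $\{v\}$ with label $\dn0$, or add $v$ to a part. In the second case, a label $\dn u$ is kept and a label $\up o$ becomes $\up(o-1)$.
\item \emph{Forget $v$:} Let $Y$ be the part of $v$. If $Y=\{v\}$, require the label $\up0$ and delete $Y$. Otherwise, remove $v$ from $Y$ and add its number of neighbors in $Y$ to $x$. A label $\dn u$ becomes $\dn(u+1)$ and a label $\up o$ is kept.
\item \emph{Join:} Take entries of the two children with the same partition and add their counters. For each part, $\dn u$ and $\dn u'$ give $\dn(u+u')$, while $\dn u$ and $\up o$, in either order, give $\up(o-u)$. Two labels of type $\up$ are not allowed.
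\end{itemize}

\begin{lemma}\label{lem:dp}
Each pair $(a,x)$ in the table of the root equals $(i_p(\C),i_e(\C))$ for some clustering $\C$, and the pair of every optimal clustering occurs.
\end{lemma}
\begin{proof}
By induction, each generated entry describes a clustering: every rule performs the corresponding operation on the described clusterings, and none changes $|C|+o$ for a cluster $C$ that is already labeled $\up o$.
This gives the first statement.

Let $\C$ be optimal.
Consider a cluster $C$ with $Y:=C\cap X_\tau\neq\emptyset$, and let $u:=|C\cap U_\tau|$ and $o:=|C\setminus V_\tau|$.
All edges between $C\cap U_\tau$ and the rest of $C$ end in $Y$.
By Proposition~\ref{prop:split}, $uo\le\Gamma\Delta|Y|$, and so $\min\{u,o\}\le K|Y|$.
Label $Y$ with $\up o$ if $u>o$, and with $\dn u$ otherwise.
This determines an entry describing the restriction of $\C$ to $V_\tau$.
We show by induction that it is generated.

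As clusters are connected, a cluster that meets $V_\tau$ but not $X_\tau$ lies in $U_\tau$.
Hence, $u=0$ when a part is created, and $o=0$ when it is deleted; in the latter case the label is $\up0$, possibly after a switch.
For the same reason, a cluster within $U_\tau$ at a join node belongs to only one child.

Towards the root, $u$ does not decrease and $o$ does not increase, so a label of type $\up$ keeps its type.
At a join node, the children see the values $(u_1,o+u_2)$ and $(u_2,o+u_1)$, so at most one of them has type $\up$.
The rule of the node thus produces the desired entry up to switches.
Before these switches, the number in a label is at most $K(|Y|+1)+1$ after a forget step and at most $2K|Y|$ otherwise, so nothing is discarded. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
Given a tree decomposition of width $w$, \textsc{SM} can be solved in time $2^{O(w)}(\Delta w^{3/2})^wn^{O(1)}$.
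\end{theorem}
\begin{proof}
As $\prod_{Y\in\Y}|Y|\le2^{w+1}$, a partition $\Y$ admits $2^{O(w)}K^{|\Y|}n^{O(1)}$ entries.
Building partitions vertex by vertex shows that $\sum_\Y K^{|\Y|}\le(K+w)^{w+1}$.
Furthermore, $K+w\in O(\Delta\sqrt w\,(w+\ln n))$ and $(w+\ln n)^w\le w^wn$.
Hence,
\begin{equation}\label{eq:states}
(K+w)^{w+1}\le2^{O(w)}\bigl(\Delta w^{3/2}\bigr)^wn^{O(1)}.
\end{equation}
Introduce and forget steps take polynomial time per entry.
So does the closure under switches, if the parts are treated one after another.

For a join, fix $\Y$ and encode $\dn u$ as $(0,u)$ and $\up o$ as $(1,-o)$.
The rule then adds two integer vectors with $2|\Y|+2$ coordinates and keeps the sum if it encodes an entry.
All sums lie in a box with $2^{O(w)}K^{|\Y|}n^{O(1)}$ points.
As usual~\cite{r20}, they can be found by one fast multiplication of polynomials, in time near-linear in the size of the box.

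Finally, we evaluate $S$ exactly for all pairs at the root and trace back the best one.
At a join node, this takes one scan of the table of a child. \qed
\end{proof}

\vspace{1ex}
\noindent
\textbf{Optimality.}
For fixed $w$, Theorem~\ref{thm:alg} gives time $O(n^{w+c})$ with an absolute constant $c$.
This matches Theorem~\ref{thm:general} up to an additive constant in the exponent.

\begin{corollary}
Let $c_1,c_2\ge0$ and assume pw-SETH.
Then \textsc{SM} can be solved in time $2^{O(w)}(\Delta^{c_1}w^{c_2})^wn^{O(1)}$ if and only if $c_1\ge1$ and $c_2\ge3/2$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:alg}.
An algorithm with $c_2<3/2$ contradicts Theorem~\ref{thm:subcubic}.
As $\Delta\le n$, one with $c_1<1$ contradicts Theorem~\ref{thm:general} for large fixed $w$. \qed
\end{proof}

\begin{corollary}
Let $\mathcal G$ be a class of graphs closed under topological minors.
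If $\mathcal G$ has bounded treewidth, \textsc{SM} is solvable in polynomial time on $\mathcal G$.
Otherwise, it is \NP-hard on $\mathcal G$.
\end{corollary}
\begin{proof}
In the first case, a decomposition of bounded width can be found in linear time~\cite{b96}, and Theorem~\ref{thm:alg} applies.
In the second case, every planar graph is a minor of a member of $\mathcal G$~\cite{rs86}.
Subcubic minors are topological minors, so $\mathcal G$ contains all planar subcubic graphs, and Theorem~\ref{thm:planar} applies. \qed
\end{proof}

Theorem~\ref{thm:subcubic} cannot be based on a weaker hypothesis, because its converse holds.
The proof uses the correspondence between memory and pathwidth from~\cite{iy15,l25}.

\begin{theorem}\label{thm:equiv}
The pw-SETH fails if and only if, for some $\eps>0$, \textsc{SM} can be solved in time $w^{(3/2-\eps)w}n^{O(1)}$ on subcubic graphs with a given path decomposition of width $w$.
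\end{theorem}
\begin{proof}
$\Leftarrow$: This is Theorem~\ref{thm:subcubic}.

$\Rightarrow$: Consider straight-line programs on $N$ one-bit registers.
An instruction guesses the value of a register, sets it to a Boolean function of two registers, or rejects if a register is $0$.
With a new variable for each value written, such a program becomes a 3-CNF formula whose satisfying assignments are the non-rejecting runs.
The variables of the current values, together with the one being written, form the bags of a path decomposition.
These bags have size at most $N+1$.
Any function on $O(\log n)$ bits can be evaluated with $n^{O(1)}$ instructions and $O(\log n)$ auxiliary registers by going through its table.

On a path decomposition, our dynamic program has no joins.
A program can therefore maintain a single entry and guess the rules applied to it.
We store the entry in $w+1$ slots, one for each vertex of the bag, and two counters.
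Each part has a \emph{leader}.
A slot has one bit indicating a leader, one bit for the type of the label, one \emph{mark} bit, and a field of $\lceil\log_2(3K+w+1)\rceil$ bits.
The field of a non-leader points to its leader.
If the number in the label of $Y$ is $3Ki+j$ with $0\le j<3K$, the field of the leader contains $j$, and exactly $i\le|Y|$ members of $Y$ are marked.

A switch, introduce or forget step concerns one part.
Its size, its label and the required number of neighbors can be collected in $O(\log n)$ auxiliary registers by a pass over the slots.
Further passes write the result back, with a new leader if necessary.
By~\eqref{eq:states} with $\Delta\le3$, we obtain a program of polynomial length with
$$N\le\tfrac32w\log_2w+O(w+\log n).$$
For each pair $(a,x)$, we let it reject unless its counters end with this pair.
If pw-SETH fails, all resulting formulas can be decided in time $2^{(1-\delta)N}n^{O(1)}$ for some $\delta>0$, which is at most $w^{(3/2-\delta)w}n^{O(1)}$.
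By Lemma~\ref{lem:dp}, the best accepted pair is optimal.
Fixing the variables of its formula one at a time yields a run, and hence a clustering. \qed
\end{proof}

\vspace{1ex}
\noindent
\textbf{Limits of the Bicriterial View.}
The exact methods of~\cite{fkw13} are based on the problem minIP, which asks to minimize $i_p$ for a prescribed value of $i_e$.
Theorem~\ref{thm:alg} cannot be obtained by solving it for all values: under pw-SETH, minIP has no $f(w)n^{O(1)}$ algorithm on subcubic graphs for any function $f$.
Indeed, by Lemma~\ref{lem:linear}, one call with $i_e=x_H$ decides whether $H$ has an $s$-tiling.
For $q=1$, constant $g$, $b=\lceil t/g\rceil$ and $s=3B+4$, the graph $H$ has pathwidth $g+O(1)$ and $2^{3t/g}|\varphi|^{O(1)}$ vertices, so a large $g$ would refute the hypothesis.

\section{Conclusion}
Unless $\mathcal P=\NP$, the tractability of surprise on trees extends to precisely those classes closed under topological minors that have bounded treewidth.
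The problem is W[1]-hard for treewidth alone, and fixed-parameter tractable for treewidth and maximum degree together.
Under pw-SETH, both exponents in the dependence $(\Delta w^{3/2})^w$ are optimal.
We did not optimize the polynomial factor, so the best exponent for a given small width, including trees, remains open.
Our hard subcubic instances are disconnected, and it would also be interesting to obtain connected ones.

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:pad}}\label{app:pad}
All asymptotic statements in this section refer to $h\to\infty$ and are uniform in $H$.
Recall that $\lambda=(4+o(1))h\ln^2h$.

The \emph{wall} has the $r:=h^2$ vertices $(i,j)$ with $1\le i,j\le h$.
It contains all edges $\{(i,j),(i,j+1)\}$, and the edges $\{(i,j),(i+1,j)\}$ with $i+j$ even.
It is connected, planar and subcubic, and sweeping it row by row gives a path decomposition of width at most $h$.

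Link each ordered pair of vertices $(i,j),(i',j')$ by a path within the union of row $i$ and two consecutive columns that include column $j'$; this union is connected.
A vertex $(i_0,j_0)$ lies on the path only if $i=i_0$ or $|j'-j_0|\le1$.
Each edge is thus used by at most $4h^3$ paths, and so
\begin{equation}\label{eq:wall}
\text{a clustering that cuts $k$ edges of a wall separates at most $4h^3k$ of its pairs.}
\end{equation}

Let $\mu$ be the number of edges of the wall and $\pi:=\binom r2$.
We define
$$\beta:=\ln\frac\pi{\pi-\mu}\qquad\text{and}\qquad T:=\Bigl\lceil\frac{\pi-\mu}{2r^2\mu}\cdot\eu^{\beta s^2/2}\Bigr\rceil.$$
As $s$ is even, $\eu^{\beta s^2/2}$ is rational and $T$ can be computed exactly.
From $r-1\le\mu\le3r/2$ we get $2/r\le\beta\le4/r$ for large $h$, so $\lambda\le\beta s^2/2\le2\lambda$.
Together with $n_H\le\eu^{\lambda/5}$, this yields
\begin{equation}\label{eq:T}
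\ln T\in\Theta(\lambda)\qquad\text{and}\qquad n_H^4/T\in o(\beta).
\end{equation}

A \emph{dumbbell} consists of two walls and an edge between their vertices $(1,1)$.
It is planar and subcubic and has pathwidth at most $h+1$.
The connecting edges will all be cut, which keeps the total number of cut edges almost independent of the clustering of $H$.
Let $G$ be the disjoint union of $H$ and $T$ dumbbells.
Then $n=2Tr+n_H$ and $m=T(2\mu+1)+O(n_H)\in\Theta(n)$.
We set
$$a_0:=2T\pi+a_H,\qquad x_0:=2T\mu+x_H,\qquad S_0:=S(a_0,x_0).$$
All of this can be computed in time $n^{O(1)}=\eu^{O(\lambda)}$.

An $s$-tiling of $H$, together with the $2T$ walls, is a clustering with surprise $S_0$.
Conversely, let $\C$ be optimal with $S(\C)\le S_0$, and write $a=i_p(\C)$, $x=i_e(\C)$ and $k=m-x$.
Each cluster lies within $H$ or within one dumbbell.
We have to show that the restriction $\xi$ of $\C$ to $H$ is an $s$-tiling.

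\medskip
\emph{Claim 1: $x=(1-o(1))m$ and $(1-o(1))Tr^2\le a\le(2+o(1))Tr^2$.}

\emph{Proof of Claim 1:}
For large $h$, we have $a_0\ge m$, $p/a_0\ge n/(2r)$ and $(m-x_0)\ln n\in O(T\lambda)\subseteq O(n)$.
Lemma~\ref{lem:basic}(ii) and~(iv) give
$$-\ln S_0\ge m\ln n-O(n\ln h).$$
On the other hand, Lemma~\ref{lem:basic}(i) and $a\ge x$ give
$$-\ln S(\C)\le x\ln n+x\ln(\eu n/x)\le x\ln n+n.$$
Hence, $k\in O(n\ln h/\ln n)=O(n/(h\ln h))$.
By~\eqref{eq:wall},
$$a\ge2T\pi-4h^3k=(1-o(1))Tr^2.$$
The upper bound follows from $a\le T\binom{2r}2+n_H^2$.

\medskip
\emph{Claim 2: Each dumbbell contains exactly one cut edge and exactly $2\pi$ intracluster pairs.}

\emph{Proof of Claim 2:}
Consider the range $Tr^2/2\le a'\le3Tr^2$ and $m/2\le x'\le m$.
By Claim~1, changing $\C$ on one dumbbell does not leave it.
In this range, the logarithm of~\eqref{eq:pair} is positive and in $\Theta(1/r)$.
For $x'<m$, the ratio~\eqref{eq:edge} is in $\Theta(r(m-x')/p)$, so it lies between $\Omega(n^{-2})$ and $O(1/T)$.
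By Lemma~\ref{lem:basic}(v),
\begin{equation}\label{eq:SP}
\ln S(a',x')=\ln P(a',x')+O(1/T).
\end{equation}
Thus, an additional pair increases $\ln S$ by $\Theta(1/r)$, and an additional edge decreases it by $\Theta(\lambda)$.
One edge is therefore worth $\Theta(r\lambda)=\Theta(h^3\ln^2h)$ pairs.

Let a dumbbell contain $j$ cut edges, and replace its clusters by its two walls.
If $j=0$, this loses one edge and saves $h^4$ pairs.
If $j\ge2$, it gains $j-1$ edges and, by~\eqref{eq:wall}, adds at most $4h^3j\le8h^3(j-1)$ pairs.
For large $h$, both cases contradict optimality.
So $j=1$, and the dumbbell consists of exactly two clusters.
By convexity, these contain at least $2\pi$ pairs, and optimality gives equality.

\medskip
By Claim~2, $a-a_0=i_p(\xi)-a_H$ and $x-x_0=i_e(\xi)-x_H$.
We move from $(a_0,x_0)$ to $(a,x)$ in $O(n_H^2)$ unit steps.
All points $(a',x')$ on the way satisfy
$$a'=2T\pi+O(n_H^2),\qquad x'=2T\mu+O(n_H),\qquad m-x'=T+O(n_H).$$
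Let $\gamma:=n_H^2/T$.
At these points, the logarithm of~\eqref{eq:pair} is $\beta+O(\gamma)$.
Moreover, $p-a'-m+x'+1=(1+O(\gamma))\,2T^2r^2$, so the choice of $T$ gives
$$\rho(a',x')=(1+O(\gamma))\,\frac{2T(\pi-\mu)\cdot T}{2T\mu\cdot2T^2r^2}=(1+O(\gamma))\,\eu^{-\beta s^2/2}.$$
Summing over the steps and using~\eqref{eq:SP} and~\eqref{eq:T}, we obtain
\begin{align*}
0\ge\ln S(\C)-\ln S_0&=\beta(a-a_0)-\frac{\beta s^2}2(x-x_0)+O(n_H^4/T)\\
&=\frac\beta2\bigl(\Phi(\xi)+o(1)\bigr).
\end{align*}
For large $h$, this forces $\Phi(\xi)<1$.
By Lemma~\ref{lem:linear}, $\xi$ is an $s$-tiling. \qed

\section{Proof of Lemma~\ref{lem:hub}}\label{app:hub}
By adding isolated nodes, we may assume that $\nu$ exceeds any given absolute constant.
Asymptotic statements refer to $\nu\to\infty$ and are uniform in the instance.
Let
$$Z:=3\alpha(B+4)\qquad\text{and}\qquad L:=\nu Z\lceil\ln(\nu Z)\rceil.$$

Each node of $D$ becomes a vertex of $G$, called a \emph{hub}.
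For each arc $e=(u,v)$, we add a comb of size $B+4$ with the breakpoints $B+2-l$ for $l\in\Li(e)$.
Its first and its last tooth have at least two vertices each.
We link the first two vertices of the first tooth to $u$, and the first two vertices of the last tooth to $v$.
These four edges and the edges of the comb form the \emph{skeleton} of $e$.
The other $B$ vertices of the comb are linked to both $u$ and $v$.
Finally, each hub $v$ gets
$$L-1-(B+2)\operatorname{outdeg}(v)-2\operatorname{indeg}(v)$$
pendant vertices, which we call its \emph{leaves}.
Adding $u$ and $v$ to all bags of a width-one decomposition of the comb proves the statement on tree decompositions.

We have $n=\nu L$, and at most $Z$ edges are not incident to a leaf.
Moreover, $m=(1+o(1))n$ and $Z\ln n\in o(L)$.
We set
$$k_0:=\alpha(B+1)\le Z,\qquad x_0:=m-k_0,\qquad a_0:=\nu\binom L2,\qquad S_0:=S(a_0,x_0),$$
and note that $m\le a_0\le p/\nu$ for large $\nu$.

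A clustering is \emph{regular} if it has one cluster for each hub, every leaf is with its hub, and each comb is divided at one breakpoint $B+2-f(e)$, with the first portion going to the tail of $e$ and the rest to its head.
A regular clustering cuts exactly $k_0$ edges, and the cluster of $v$ has $L+\mathrm{inflow}(v)-\mathrm{outflow}(v)$ vertices.
By convexity, it has $i_p\ge a_0$, with equality if and only if $f$ is a solution.
In particular, (a) implies~(b).
Clearly, (c) implies~(b) as well.

For the remaining implications, let $\C$ be optimal with $S(\C)\le S_0$.
Write $a=i_p(\C)$, $x=i_e(\C)$, $k=m-x$ and $j=k-k_0$.
A vertex is \emph{stray} if its cluster contains no hub.
Let $\sigma$ be the number of stray vertices.
Each of them is adjacent to a hub, so $\sigma\le k$.

\medskip
\emph{Claim 1: $k\in o(n)$.}

\emph{Proof of Claim 1:}
Lemma~\ref{lem:basic}(ii) and~(iv) give $-\ln S_0\ge m\ln\nu-o(n)$.
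At least $x-Z$ leaves share a cluster with their hub.
If $x\ge2Z$, convexity yields $a\ge(x-Z)^2/(2\nu)\ge x^2/(8\nu)$, and Lemma~\ref{lem:basic}(i) gives
$$-\ln S(\C)\le x\ln\nu+x\ln(4\eu n^2/x^2)\le x\ln\nu+O(n).$$
If $x<2Z$, the same lemma gives $-\ln S(\C)\in O(Z\ln n)\subseteq O(n)$.
In both cases, $k\ln\nu\in O(n)$.

\medskip
\emph{Claim 2: If the hubs lie in different clusters, then $j\ge0$ and $a\ge a_0-5Lj$. If moreover $j=0$, then $\C$ is regular.}

\emph{Proof of Claim 2:}
Consider an arc $e=(u,v)$.
At least one edge of its skeleton is cut, and so is at least one edge to a hub at each of the $B$ doubly linked vertices.
Let $B+1+j_e$ be the number of cut edges that belong to $e$.
If $j_e=0$, exactly one skeleton edge is cut, and its removal separates $u$ from $v$ in the skeleton.
The skeleton edges at $u$ and at $v$ lie in triangles, so it is a spine edge.
The comb is then divided as in a regular clustering.
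If $j_e\ge1$, at most $j_e$ doubly linked vertices are stray, so the comb has at most $j_e+4\le5j_e$ stray vertices.

The number $j$ is the sum of all $j_e$ plus the number of leaves separated from their hubs.
Hence, $j\ge0$ and $\sigma\le5j$, and $j=0$ implies regularity.
Finally,
$$2a+n=\sum_{C\in\C}|C|^2\ge\frac{(n-\sigma)^2}\nu\ge2a_0+n-2L\sigma.$$

\medskip
\emph{Claim 3: If two hubs share a cluster, then $a\ge a_0+L^2/4-Lj$.}

\emph{Proof of Claim 3:}
At most $\nu-1$ clusters contain hubs, and $\frac1{\nu-1}\ge\frac1\nu+\frac1{\nu^2}$.
As $\sigma\le k\in o(n)$,
$$2a+n\ge\frac{(n-\sigma)^2}{\nu-1}\ge2a_0+n-2Lk+(1-o(1))L^2.$$
The claim follows from $k=k_0+j$ and $k_0\in o(L)$.

\medskip
\emph{Case 1: $j\ge1$.}
By Claims~2 and~3, $a\ge a_0-5Lj$, and by Claim~1, $5Lj\in o(a_0)$ and $x\ge m/2$.
In the range $a_0/2\le a'\le a_0$ and $m/2\le x'\le m$, the ratio~\eqref{eq:edge} is in $O(1/\nu)$, and the ratio~\eqref{eq:pair} is at most $1+O(1/L)$.
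For large $\nu$, Lemma~\ref{lem:basic}(v) therefore gives
$$S(\C)\ge P(a_0-5Lj,\,x_0-j)\ge\eu^{j(\ln\nu-O(1))}P(a_0,x_0)>2P(a_0,x_0)\ge S_0,$$
a contradiction.

\emph{Case 2: $j\le0$ and two hubs share a cluster.}
By Claim~3, $a\ge(1+\frac1{2\nu})a_0$.
Lemma~\ref{lem:basic}(iv) and~(ii) give
$$S(\C)\ge S(a,m)\ge\Bigl(1+\frac1{2\nu}\Bigr)^mn^{-4k_0}S_0=\eu^{\Omega(L)-o(L)}S_0>S_0,$$
again a contradiction.

\medskip
By Claim~2, the only remaining possibility is that $\C$ is regular.
Then $x=x_0$ and $a\ge a_0$.
Lemma~\ref{lem:basic}(iii) shows that $S(a_0+1,x_0)>S_0$, so $a=a_0$.
Hence, (b) implies both~(a) and~(c). \qed

\end{document}
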